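# Sharp Regret Bounds at the Policy Frontiers of Opportunistic Channel Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a secondary user who must decide, over $n$ slots, when to sense a positively correlated Gilbert–Elliott channel with unknown transition probabilities. The parameter space contains infinitely many policy zones, which accumulate on the critical curve where the channel ceases to be worth sensing. We determine the minimax regret near this curve, including its leading constant. On a ball of radius $r$ around a critical point, with $\sqrt{\log n/n}\ll r\ll1$, it is equivalent to
$$\sigma\sqrt n\,\max\{\kappa_1L^{-1/2},\ \kappa_2K^{-3/2}\}.$$
Here $L\asymp\log n$ and $K\asymp\log(1/r)$ are the optimal waiting times at distances $n^{-1/2}$ and $r$ from the curve, $\sigma$ is explicit, and $\kappa_1,\kappa_2$ are universal. The curve itself thus costs only $\sqrt{n/\log n}$, although the worst case over the model is of order $\sqrt n$. An algorithm that knows neither the centre nor the radius comes arbitrarily close to the constant.

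## 1 Introduction

A cognitive radio transmits in the slots that licensed users leave idle. When the licensed traffic is bursty, a channel just found occupied is unlikely to be idle soon, and it pays to wait before sensing it again. The right waiting time depends on traffic statistics that the radio has to learn.

Filippi, Cappé and Garivier [7] approached this problem by partitioning the parameter space into zones sharing an optimal policy. Their tiling algorithm explores until a confidence region fits inside a zone or a thickened frontier, and then commits. Its worst-case regret is $O(n^{2/3}\log^{1/3}n)$. For a single channel they meet a difficulty: the optimal waiting time diverges at the border of the zone where one should never sense, so that infinitely many zones accumulate there. They deal with this by merging zones.

Later work has improved the global rate. Ortner, Ryabko, Auer and Munos [15] obtain $O(\sqrt n\log^2n)$ for restless bandits with bounded mixing times, and prove an $\Omega(\sqrt n)$ lower bound on another family of instances. Wu and Krishnamachari [17] treat finitely many waiting policies as bandit arms and compete with an approximately optimal one. Logarithmic or nearly logarithmic bounds for a fixed parameter are known for identical channels [5], against the myopic policy under a gap condition [2], and against the best single arm [10]. These results do not say how hard any particular frontier is.

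We ask what the accumulation of zones costs. One might expect the critical curve to be the hardest part of the tiling, but it is easier than the frontiers around it. Our contribution is an exact equivalent for the local minimax regret. It shows that the curve costs $\sqrt{n/\log n}$, and that the neighbouring frontiers take over at a radius $\exp(-\Theta(\log^{1/3}n))$. As a consequence, the global minimax regret has order exactly $\sqrt n$, with no logarithmic factor. We also show that strategies with the two-phase form of the tiling algorithm lose at least a constant times $(n/\log n)^{2/3}$ near the curve.

The planning problem was solved in [8, 13]. The closest results on sharp constants concern independent rewards, where the Brownian one-armed bandit of Chernoff and Ray [4] governs the minimax risk; see Kolnogorov [12] and Adusumilli [1]. Jia [11] studies a related local question in continuous-time control. In the present model the user also controls how often observations arrive, and the affordable frequency tends to zero with $n$. This changes the rate and produces the two regimes.

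Section 2 describes the model and its zones. Section 3 presents the algorithm and its regret bounds, and Section 4 gives the lower bounds. The proofs are in the appendices.

## 2 Single Channel Model

The channel state $X_t$ is $0$ (occupied) or $1$ (idle). It is a Markov chain that moves to $1$ with probability $\alpha$ from $0$ and with probability $\beta$ from $1$. The initial state $X_0=0$ is known. In slot $t$, the user either senses ($A_t=1$), observing and earning $X_t$, or does not sense ($A_t=0$) and earns a known amount $\lambda\in(0,1)$. Strategies may be randomized and may depend on the horizon $n\ge3$.

**Assumption 1.** For a known $\eta\in(0,1/3)$, the parameter $\theta=(\alpha,\beta)$ belongs to
$$\Theta=\{\alpha\ge\eta,\ \beta\le1-\eta,\ \beta-\alpha\ge\eta\}.$$

The letters $c,C$ denote positive constants that depend only on $(\lambda,\eta)$ and may change from line to line. Vectors carry the supremum norm. Put
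$$\rho=\beta-\alpha,\qquad \nu=\frac{\alpha}{1-\rho},\qquad \mu=\frac{\nu}{1-\beta}.$$
A sensing has *type* $(y,j)$ if the previous observation was $y$ and was made $j$ slots earlier. It finds the channel idle with probability $p_{j,y}=\nu+(y-\nu)\rho^j\in[\alpha,\beta]$.

The policy $\pi_k$ senses $k$ slots after an occupied observation and one slot after an idle one. The policy $\pi_\infty$ never senses. Under $\pi_k$, time splits into *cycles*, each running from one occupied observation to the next. The number $G$ of idle observations in a cycle is positive with probability $p_{k,0}$, and is then geometric with mean $1/(1-\beta)$. The means of $G$, of the duration of a cycle, and of its reward in excess of $\lambda$ per slot are
$$u_k=\mu(1-\rho^k),\qquad d_k=k+u_k,\qquad m_k=(1-\lambda)u_k-\lambda .$$
Set $g_k=m_k/d_k$ and $g=\max(0,\sup_kg_k)$.

As $k\to\infty$, the law of $G$ tends to the law $\mathcal G(\theta)$ with mass $1-\nu$ at $0$ and mass $\nu(1-\beta)\beta^{l-1}$ at $l\ge1$. The excess reward of a cycle then has mean and variance
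$$m(\theta)=(1-\lambda)\mu-\lambda,\qquad \sigma^2(\theta)=(1-\lambda)^2\Big(\mu\,\frac{1+\beta}{1-\beta}-\mu^2\Big).$$

To describe the zones, let $\lambda_k=\lambda+(1-\lambda)k$ and
$$b_k=\mu\rho^k\big(1-\lambda+(1-\rho)\lambda_k\big),\qquad f_k=m-b_k .$$
We also write
$$L(\theta,x)=\frac{\log(1/x)}{\log(1/\rho)},\qquad \Lambda(x)=1+\log^+(1/x),\qquad \Lambda(0)=\infty .$$

**Lemma 1.**

(a) We have $g_k-g_{k+1}=f_k/(d_kd_{k+1})$.

(b) We have $ck\rho^k\le b_k\le Ck\rho^k$ and $cb_k\le b_{k+1}\le(1-c)b_k$. The functions $b_k$ and $m-m_k$ are $\varepsilon_k$-Lipschitz on $\Theta$, where $\varepsilon_k=Ck^2(1-2\eta)^k$.

(c) If $m\le0$, then $g=0$. If $m>0$, then $g_k$ increases up to $k^*=\min\{k:f_k\ge0\}$ and is nonincreasing afterwards, and $0<g=g_{k^*}\le Cm/\Lambda(m)$. Uniformly as $m\downarrow0$, we have $k^*\sim L(\theta,m)$ and $g\sim m/k^*$.

Thus the frontier $\{f_k=0\}$ separates the zones of $\pi_k$ and $\pi_{k+1}$. These frontiers accumulate on the *critical curve* $\{m=0\}$.

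The regret of a strategy is
$$R_n(\theta)=ng-\mathbb E_\theta\sum_{t=1}^nA_t(X_t-\lambda).$$
The next lemma is the usual decomposition into Bellman gaps (see [3]) for this model.

**Lemma 2.** For $\gamma\in\{0,g\}$, let $\chi_\gamma=(1-\lambda-\gamma)/(1-\beta)$ and
$$\Delta_\gamma(0,j)=\gamma d_j-m_j,\qquad \Delta_\gamma(1,j)=\gamma(j-1)+(\beta-p_{j,1})\chi_\gamma .$$
Then $\Delta_\gamma(1,1)=0$, and $\Delta_\gamma(1,j)\ge\gamma(j-1)+c$ for $j\ge2$. Let $t_*$ be the last sensing time up to $n$, or $0$ if there is none. For every strategy and either initial state,
$$\mathbb E\sum_{t=1}^nA_t(X_t-\lambda)=\gamma\,\mathbb Et_*-\mathbb E\sum\Delta_\gamma+O(1),\tag{1}$$
where the last sum runs over the types of all sensings made. In particular, with $\Delta=\Delta_g\ge0$,
$$R_n(\theta)=\mathbb E\sum\Delta+g\,\mathbb E(n-t_*)+O(1).\tag{2}$$
The remainders are bounded by $C$.

By (2), every strategy has regret at least $-C$. The policy $\pi_{k^*}$, or $\pi_\infty$ if $m\le0$, has regret at most $C$. Hence $R_n$ agrees with the regret of [7] up to a bounded term.

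## 3 The Retiling Algorithm

The user has to learn whether the channel is worth sensing and, if so, how long to wait. Each task has a Gaussian counterpart.

### 3.1 The Limiting Gaussian Problems

Suppose one observes $Y_t=B_t+ht$ on $[0,1]$, where $B$ is a standard Brownian motion and $h$ is unknown.

In the first problem, one earns $h$ per unit time until quitting at a randomized stopping time $\zeta\le1$. The risk and the minimax value are
$$\mathcal R(\zeta,h)=h^+-h\,\mathbb E_h\zeta,\qquad \kappa_1=\lim_{H\to\infty}\ \inf_\zeta\ \sup_{|h|\le H}\mathcal R(\zeta,h).$$
Let $\Phi$ be the standard normal distribution function. Testing $h$ against $-h$ gives $\kappa_1\ge h\Phi(-h)$ for every $h>0$, and quitting when $Y$ hits $-1$ gives $\kappa_1\le1$. Numerical work puts $\kappa_1$ near $0.37$ [12]. We do not use this value.

In the second problem, observation never stops, and one pays $|h|$ per unit time while guessing the sign of $h$ wrongly. Guessing the sign of $Y_t$ has worst-case cost
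$$\kappa_2=\max_{h>0}\ h\int_0^1\Phi(-h\sqrt t)\,dt\approx0.265 .$$
This number also occurs in a classical lower bound for the two-armed bandit [6].

A *grid rule* consists of an integer $J$ and continuous functions $q_j:\mathbb R^j\to[0,1]$ for $0\le j<J$. It draws a uniform variable $U$ and quits at the first time $j/J$ such that $U>q_j(Y_{1/J},\dots,Y_{j/J})$, or at time $1$ if there is none.

**Lemma 3.** For all $H,a>0$, some grid rule satisfies $\sup_{|h|\le H}\mathcal R(\zeta,h)\le\kappa_1+a$.

### 3.2 The Retiling Algorithm (RA)

The algorithm has an accuracy parameter $a>0$. It runs cycles with waiting times $k_1=1,k_2,\dots$ and outcomes $G_1,G_2,\dots$. After a random number $\tau\le\infty$ of cycles, it quits for good.

*Waiting.* After cycle $i$, choose $\hat\theta_i\in\Theta$ minimizing
$$\Big|\sum_{l\le i}\Big((\mathbb 1\{G_l>0\},\,G_l)-\big(p_{k_l,0}(\theta),\,u_{k_l}(\theta)\big)\Big)\Big| .$$
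Put $\hat m_i=m(\hat\theta_i)$ and
$$k_{i+1}=\min\{k:\ b_k(\hat\theta_i)\le\max(\hat m_i,\ i^{-1/2})\}.\tag{3}$$
This is certainty equivalence [14], except that the zones too close to the critical curve to be resolved are merged. The merging is redone after every cycle. With $e_i=|\hat\theta_i-\theta|$, Lemma 1(b) gives
$$b_{k_{i+1}}\le m^++i^{-1/2}+Ce_i,\qquad c\Lambda(m^++i^{-1/2}+Ce_i)\le k_{i+1}\le C\log(i+1).\tag{4}$$

*Quitting.* Let $N_0=n/\log n$. The *checkpoints* are the integers $\lceil2^{-j}a^3N_0\rceil$, $j\ge0$, and $i_0$ is the largest of them.

1. At the first checkpoint $i$ with $i|\hat m_i|>a\sqrt{N_0}$, a *verdict* is reached: $\tau=i$ if $\hat m_i<0$, and $\tau=\infty$ if $\hat m_i>0$. This screening is in the spirit of Vogel's rule [16].
2. Otherwise the decision is left to the grid rule of Lemma 3 with $H=a^{-3}$. Let $I(t)$ be the index of the cycle containing slot $\lceil tn\rceil$, with $I(0)=0$. The rule is applied to
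$$\hat Y_t=\sqrt{tI(t)}\ \hat m_{I(t)}\big/\sigma(\hat\theta_{I(t)}).$$
If it returns $\zeta<1$, then $\tau=\max(i_0,I(\zeta))$. If it returns $1$, then $\tau=\infty$.

### 3.3 Performance Analysis

The local statements concern the following neighbourhoods.

**Assumption 2.** The point $\theta_0$ is interior to $\Theta$ and $m(\theta_0)=0$. The radii satisfy $r_n\to0$ and $r_n\sqrt{n/\log n}\to\infty$.

Write $\sigma_0=\sigma(\theta_0)$, so that $\sigma_0^2=\lambda(1-\lambda)\frac{1+\beta_0}{1-\beta_0}-\lambda^2$, and set
$$L_n=\frac{\log n}{2\log(1/\rho_0)},\qquad K_n=\frac{\log(1/r_n)}{\log(1/\rho_0)},\qquad \Gamma_n=\sigma_0\sqrt n\,\max\Big\{\frac{\kappa_1}{L_n^{1/2}},\ \frac{\kappa_2}{K_n^{3/2}}\Big\}.$$

**Theorem 1.** Under Assumption 1, there is $a_0=a_0(\lambda,\eta)>0$ such that, for $a\le a_0$, the regret of RA satisfies
$$R_n(\theta)\le\frac{C\sqrt n}{\Lambda(m^+)^{3/2}}+C_a\sqrt{\frac n{\log n}}\qquad\text{for all }\theta\in\Theta,\tag{5}$$
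where $C_a$ depends only on $(\lambda,\eta,a)$. Moreover, for all $\theta_0$ and $(r_n)$ satisfying Assumption 2,
$$\limsup_{n\to\infty}\ \Gamma_n^{-1}\sup_{|\theta-\theta_0|\le r_n}R_n(\theta)\le1+Ca.\tag{6}$$

The proof is in Appendix B. The two terms of $\Gamma_n$ arise as follows.

Very near the critical curve, cycles last about $L_n$ slots. The user then faces a one-armed bandit with $n/L_n$ pulls of variance $\sigma_0^2$, which gives the first term.

Near the $k$-th frontier, $n/k$ cycles determine $f_k$ to within $\sigma_0\sqrt{k/n}$. By Lemma 1(a), choosing the wrong side costs about $|f_k|/k^2$ per slot, hence about $\sigma_0\sqrt n\,k^{-3/2}$ in total. The smallest index present in the ball is about $K_n$, which gives the second term. The two losses occur at different parameters, so they combine as a maximum.

## 4 Lower Bounds at the Frontiers

### 4.1 Arbitrary Strategies

A strategy could try to learn faster by sensing more often than RA does. The next theorem, proved in Appendix C, shows that this gains nothing at first order.

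**Theorem 2.** Under Assumptions 1 and 2,
$$\inf_{\text{strategies}}\ \sup_{|\theta-\theta_0|\le r_n}R_n(\theta)\ \sim\ \Gamma_n .$$
The infimum includes strategies that know $\theta_0$ and $r_n$.

The regimes meet at $K_n=(\kappa_2/\kappa_1)^{2/3}L_n^{1/3}$. Every radius $r_n=n^{-s}$ with $0<s<1/2$ lies in the first regime, where the minimax regret is equivalent to
$$\kappa_1\sigma_0\sqrt{2\log(1/\rho_0)}\ \sqrt{n/\log n}.$$
For example, take $\lambda=0.3$ as in [7], and $\eta<3/34$. The point $\theta_0=(3/34,\,10/17)$ is critical, with $\rho_0=1/2$ and $\sigma_0^2=0.72$. The expression above equals $1.2\,\kappa_1\sqrt{n/\log_2n}$.

**Corollary 1.** If the critical curve meets the interior of $\Theta$, the minimax regret over $\Theta$ has order exactly $\sqrt n$.

*Proof.* The upper bound is (5). Suppose the minimax regret were $o(\sqrt n)$ along a subsequence. Letting $r_n\to0$ slowly enough would make it $o(\Gamma_n)$ along that subsequence, contradicting Theorem 2. ∎

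### 4.2 Two-Phase Strategies

A *two-phase strategy* senses in every slot up to a stopping time, and then commits to one of $\pi_1,\pi_2,\dots,\pi_\infty$. On $\Theta$, the tiling algorithm has this form, whatever its confidence regions and frontier zones.

**Theorem 3.** Under Assumptions 1 and 2, suppose that $r_n(n/\log n)^{1/3}\to\infty$. For large $n$, every two-phase strategy satisfies
$$\sup_{|\theta-\theta_0|\le r_n}R_n(\theta)\ge c\,(n/\log n)^{2/3}.$$

The proof is in Appendix D. No way of merging zones can therefore bring the tiling algorithm close to $\Gamma_n$. The user has to slow down while still learning.

## 5 Conclusion

For a positively correlated channel, the curve where the policy zones accumulate costs $\sqrt{n/\log n}$, with a constant given by the Brownian one-armed bandit. The worst-case rate $\sqrt n$ comes from the ordinary frontiers, and Theorem 2 describes the transition between the two.

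The results are asymptotic, and their logarithmic scales suggest slow convergence. They do not cover negative correlation, or the exact constant at a frontier of fixed index. A natural next question concerns several critical channels sharing one sensor. Each needs the sensor only a fraction $O(1/\log n)$ of the time, which suggests that their costs add up in the first regime. We have not proved this.

## A Appendix: Proof of Lemmas 1–3

**Lemma 1.** Let $v_k=u_{k+1}-u_k=\mu\rho^k(1-\rho)$. Then
$$m_kd_{k+1}-m_{k+1}d_k=m_k(1+v_k)-(1-\lambda)v_k(k+u_k)=m_k-\lambda_kv_k=f_k,$$
which is (a). Next,
$$b_k-b_{k+1}=(1-\rho)^2\mu\rho^k\lambda_{k+1}\ge(1-\rho)^2b_k .$$
The rest of (b) follows from the formulas and their derivatives, since $\Theta$ is convex and $\eta\le\rho\le1-2\eta$.

If $m\le0$, every $m_k$ is negative. If $m>0$, then $m_k>0$ for large $k$, and unimodality follows from (a) because $f_k$ increases to $m$. The inequality $m\ge b_{k^*}\ge c\eta^{k^*}$ gives $k^*\ge c\Lambda(m)$, so $g\le m/k^*\le Cm/\Lambda(m)$.

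For small $m$, we have $b_{k^*}\le m<b_{k^*-1}$, so $m\asymp k^*\rho^{k^*}$. Hence $k^*\sim L(\theta,m)$ and $m_{k^*}=m(1-O(1/k^*))$. As $d_{k^*}=k^*+O(1)$, this proves (c). ∎

**Lemma 2.** Since $u_k\le ku_1$, we have $g\le(1-\lambda)u_1/(1+u_1)=(1-\lambda)\nu$. Therefore $c\le\chi_\gamma\le C$. Also $\beta-p_{j,1}\ge(1-\beta)\rho$ for $j\ge2$, which gives the bounds on $\Delta_\gamma(1,j)$.

Substitution shows that, for both values of $y$,
$$p_{j,y}\chi_\gamma-\lambda=(\chi_\gamma-1)y+\gamma j-\Delta_\gamma(y,j).$$
The left side is the conditional mean of $X_t-\lambda+(\chi_\gamma-1)X_t$ at a sensing of type $(y,j)$. Summing over sensings, the terms in $\chi_\gamma-1$ telescope. This gives (1), and (2) follows. ∎

**Lemma 3.** Take $\zeta$ with risk at most $\kappa_1+a/3$ on $[-H,H]$. Round it up to a multiple of $1/J$, which changes the risk by at most $H/J$.

The variables $\bar q_j=\mathbb P(\zeta>j/J\mid Y)$ decrease in $j$, and $\bar q_j$ depends only on the path up to $j/J$. Approximate $\bar q_j$ in $L^2(\mathbb P_0)$ by a continuous $[0,1]$-valued function $q_j$ of finitely many values of $Y$ at rational times not exceeding $j/J$. Then $\min_{l\le j}q_l$ also approximates $\bar q_j$.

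We have $\mathbb E_h\zeta=J^{-1}\sum_{j<J}\mathbb E_0[e^{hY_1-h^2/2}\bar q_j]$, and these densities are bounded in $L^2$ for $|h|\le H$. The change in risk is thus uniformly as small as we wish. Finally, refine the grid to contain the rational times used, with no quitting at the new points. ∎

## B Appendix: Proof of Theorem 1

We let the cycles run forever according to (3), so that $\hat\theta_i$ and $I(t)$ are always defined. The algorithm follows this run up to cycle $\tau$. The following lemma is proved in Appendix E.

**Lemma 4.**

(a) For all $\theta\in\Theta$, $i\ge1$ and $x>0$, we have $\mathbb P_\theta(e_i\ge x)\le Ce^{-cix^2}$.

(b) Let $\theta_0$ be as in Assumption 2, and let $\theta_n\to\theta_0$ and $N=N_n\to\infty$. Under $\theta_n$, the process $t\sqrt N\,(\hat m_{\lceil tN\rceil}-m(\theta_n))/\sigma_0$ converges in law to $B_t$, for the uniform norm on compact subsets of $(0,\infty)$.

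### B.1 Decomposition

We may assume $a^3N_0\ge1$, since smaller horizons are absorbed by $C_a$. Put $I=I(1)$ and $\ell=\min\{\Lambda(m^+),\log n\}$. We use the inequality $\Lambda(tx)\ge\Lambda(x)/t$ for $t\ge1$.

By Lemma 4(a), the event
$$\Omega=\{e_i\le C\sqrt{\log n/i}\ \text{ for all } i\le n\}$$
has probability at least $1-Cn^{-3}$. Its complement contributes $O(1)$ to the expectations below. On $\Omega$, (4) gives $k_{i+1}\ge c\ell$ for $\sqrt n\le i\le n$. Hence
$$I\le Cn/\ell\quad\text{on }\Omega.\tag{7}$$

Let $T_i$ be the last slot of cycle $i$, with $T_\infty=\infty$, and let $D(k)=\Delta(0,k)-m^-\ge0$. An unfinished wait at the horizon lasts at most $C\log n$ slots. By (2), $R_n\le W_n+Q_n+C\log n$, where
$$W_n=\mathbb E\sum_{i\le I}D(k_i),\qquad Q_n=m^-\,\mathbb E(\tau\wedge I)+g\,\mathbb E(n-T_\tau)^+ .$$

### B.2 The cost of waiting

Fix $i$ and write $k=k_{i+1}$, $s=i^{-1/2}$, $x=1+e_i/s$ and $\hat b_l=b_l(\hat\theta_i)$. We claim that $D(k)\le Csx^4/k$.

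*Case $m\le0$.* By (4), $D(k)=(1-\lambda)\mu\rho^k\le Cb_k/k\le Csx/k$.

*Case $m>0$ and $k\le k^*$.* For $l\ge k$ we have $b_l-m\le(1-c)^{l-k}(b_k-m)$. By Lemma 1(a) and (4),
$$D(k)=d_k\sum_{l=k}^{k^*-1}\frac{b_l-m}{d_ld_{l+1}}\le\frac{C(b_k-m)^+}{k}\le\frac{Csx}k .$$

*Case $m>0$ and $k>k^*$.* For $l<k$, (3) gives $\hat b_l>\max(\hat m_i,s)$, and so $f_l\le Ce_i$. Moreover,
$$\hat b_{k^*}\le m+Ce_i\le\hat b_{k-1}+Ce_i\le Cx\,\hat b_{k-1}.$$
Geometric decay of $\hat b_l$ yields $k-k^*\le Cx$, and hence $k\le Cxk^*$. Therefore
$$D(k)=d_k\sum_{l=k^*}^{k-1}\frac{f_l}{d_ld_{l+1}}\le\frac{Ckxe_i}{(k^*)^2}\le\frac{Csx^4}k .$$

This proves the claim. By (4), $k\ge c\Lambda(m^++s)/x$, and by Lemma 4(a), $\mathbb Ex^5\le C$. Thus
$$\mathbb ED(k_{i+1})\le\frac{Ci^{-1/2}}{\Lambda(m^++i^{-1/2})}.$$
The first $\lceil\sqrt n\rceil$ cycles cost at most $Cn^{1/4}$. Summing over the others and using (7),
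$$W_n\le C\sqrt n\,\ell^{-3/2}.\tag{8}$$

We next sharpen this bound along a sequence $\theta_n\to\theta_0$ with $m\ge n^{-1/10}$. Here $k^*\to\infty$ and $k^*\le C\log n$. Let $k\in\{k^*-1,k^*\}$ minimize $|f_k(\theta_n)|$, and write $f=f_k(\theta_n)$ and $N=n/k$.

Lemma 1(b) gives $f_{k-1}\le-cm$ and $f_{k+1}\ge cm$. On $\Omega$ and for $\sqrt n\le i\le n$, both $e_i$ and $i^{-1/2}$ are $o(m)$. So $k_{i+1}=k$ if $f_k(\hat\theta_i)\ge0$, and $k_{i+1}=k+1$ otherwise. In particular, $I\le(1+o(1))N$.

Let $\mathcal E_i$ be the event that exactly one of $f_k(\hat\theta_i)$ and $f$ is negative. For these $i$, cycle $i+1$ costs at most $|f|/k$ on $\mathcal E_i$, and nothing otherwise. Hence
$$W_n\le Cn^{1/4}+\frac{|f|}k\sum_{i\le(1+o(1))N}\mathbb P(\mathcal E_i).$$
Pass to a subsequence on which $|f|\sqrt N/\sigma_0\to h\in[0,\infty]$.

- If $h=0$, the last term is $o(\sqrt N/k)$.
- If $h=\infty$, the sum is at most $C/f^2$ by Lemma 4(a), and the last term is again $o(\sqrt N/k)$.
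- Otherwise, use $f_k(\hat\theta_i)-f=\hat m_i-m+O(\varepsilon_ke_i)$. Lemma 4 gives $\mathbb P(\mathcal E_{\lceil tN\rceil})\to\Phi(-h\sqrt t)$. By dominated convergence, the last term is equivalent to $(\sigma_0\sqrt N/k)\,h\int_0^1\Phi(-h\sqrt t)\,dt$.

In all cases,
$$W_n\le(\kappa_2+o(1))\,\sigma_0\sqrt n\,(k^*)^{-3/2}.\tag{9}$$

### B.3 The cost of quitting

For $\theta\in\Theta$, now put $h=m\sqrt{n/L(\theta,n^{-1/2})}/\sigma(\theta)$, so that $|h|\asymp|m|\sqrt{N_0}$. We may assume $m\ne0$, since otherwise $Q_n=0$. We have $\Lambda(|m|)\ge c\log n/(1+|h|)$. By (7) and Lemma 1(c),
$$m^-I+gn\le C|h|(1+|h|)\sqrt{N_0}\quad\text{on }\Omega.\tag{10}$$

Let $i_v$ be the checkpoint of the verdict, or $i_0$ if there is none. Call a verdict wrong if its sign differs from that of $m$. Then
$$Q_n\le C|h|(1+|h|)\sqrt{N_0}\ \mathbb P(\text{wrong verdict})+m^-\mathbb Ei_v+Q_n'+C,$$
where
$$Q_n'=\mathbb E\big[(m^-I(\zeta)+gn(1-\zeta))\,\mathbb 1\{\text{no verdict}\}\big].$$

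*Wrong verdicts.* A wrong verdict at $i$ requires $|\hat m_i-m|\ge|m|+a\sqrt{N_0}/i$. This has probability at most $C\exp(-ca|h|-ca^2N_0/i)$. The sum over checkpoints is at most $Ce^{-ca|h|-c/a}$. The first term is therefore at most $Ca^{-2}e^{-c/a}\sqrt{N_0}\le Ca\sqrt{N_0}$.

*Length of the screening.* If $|h|\le a^{-2}$, then $|m|i_v\le|m|i_0\le Ca\sqrt{N_0}$. Suppose $|h|>a^{-2}$. A checkpoint with $i|m|\ge2a\sqrt{N_0}$ is passed without a verdict with probability at most $Ce^{-cim^2}$. Successive checkpoints have ratio at most $2$ and grow geometrically, so
$$\mathbb Ei_v\le1+4a\sqrt{N_0}/|m|+C/m^2 .$$
In both cases, $|m|\,\mathbb Ei_v\le Ca\sqrt{N_0}+C$.

*No verdict.* If $|h|\ge a^{-3}$ and $a_0$ is small, then $i_0|m|\ge2a\sqrt{N_0}$. The probability of no verdict is then at most $Ce^{-ca^3h^2}\le Ce^{-c|h|}$, and (10) gives $Q'_n\le Ca\sqrt{N_0}+C$. Thus
$$Q_n\le Ca\sqrt{N_0}+C\qquad\text{if }|h|\ge a^{-3}.\tag{11}$$
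If $|h|\le a^{-3}$, then (10) gives $Q_n\le C_a\sqrt{N_0}$. Together with (8), this proves (5).

Finally, let $\theta_n\to\theta_0$ be such that $h(\theta_n)\to h\in[-a^{-3},a^{-3}]$, and put $N=n/L_n$. On $\Omega$, uniformly over $n/\log^3n\le i\le n$, we have $\hat\theta_i\to\theta_0$ and $\max(\hat m_i,i^{-1/2})=n^{-1/2+o(1)}$. Hence $k_{i+1}\sim L_n$ for these $i$.

The earlier waits take $O(n/\log^2n)$ slots in total, and $\sum_{i\le CN_0}G_i$ has mean $o(n)$. It follows that $I(t)/N\to t$ in probability. By Lemma 4(b), the values of $\hat Y$ on the grid converge jointly in law to those of $B_t+ht$. Continuity of the $q_j$ gives $\mathbb E\zeta\to\mathbb E_h\zeta$.

- If $h<0$, then (7) justifies taking expectations, and $m^-\mathbb EI(\zeta)=\sigma_0\sqrt N(|h|\mathbb E_h\zeta+o(1))$.
- If $h>0$, then $gn\sim h\sigma_0\sqrt N$ by Lemma 1(c).
- If $h=0$, then $Q_n'=o(\sqrt N)$ by (10).

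So $Q_n'\le\sigma_0\sqrt N(\mathcal R(\zeta,h)+o(1))$, and
$$Q_n\le(\kappa_1+Ca+o(1))\,\sigma_0\sqrt{n/L_n}.\tag{12}$$

### B.4 Proof of (6)

Take any sequence with $|\theta_n-\theta_0|\le r_n$ and argue along subsequences. Note that $\Gamma_n\ge c\sqrt{N_0}$.

If $m<n^{-1/10}$, then (8) gives $W_n=o(\sqrt{N_0})$, and (11) or (12) bounds $Q_n$.

If $m\ge n^{-1/10}$, then (9) and (11) apply. In this case $m\le Cr_n$ gives $k^*\ge(1-o(1))K_n$.

In both cases, $R_n\le(1+Ca+o(1))\Gamma_n$. ∎

## C Appendix: Proof of Theorem 2

The upper bound follows from (6) by letting $a\to0$. For the lower bound, fix a strategy for each $n$. Since $\Gamma_n=o(\sqrt n)$, we may assume that its regret is at most $\sqrt n$ throughout the ball.

### C.1 Reduction to independent cycles

Let $\theta^n\to\theta_0$ be base points. Let $k=k(n)\to\infty$ with $k=O(\log n)$, and put $N=\lfloor n/k\rfloor$. For fixed $h\in\mathbb R$, tilt the law $\mathcal G(\theta^n)$ by $e^{zG}$, where
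$$z=\frac{(1-\lambda)h}{\sigma(\theta^n)\sqrt N}.$$
The tilted law is again geometric away from $0$, with $\beta$ replaced by $\beta e^z$. It therefore equals $\mathcal G(\theta_h)$ for some $\theta_h=\theta^n+O(z)$. The derivative of the mean under tilting is the variance, so
$$m(\theta_h)=m(\theta^n)+(h\sigma_0+o(1))/\sqrt N.\tag{13}$$

Call a sensing *long* if it has type $(0,j)$ with $j\ge k$. There are at most $N$ long sensings. Call a sensing *regular* if it is long, or if it has type $(1,1)$ and follows a regular sensing.

We define a *simulated channel* from independent variables $G_1,\dots,G_N$ of law $\mathcal G(\theta_h)$.

- The $i$-th long sensing, of type $(0,j)$, returns $1$ if and only if $G_i>0$ and an independent coin of bias $1-\rho(\theta^n)^j$ succeeds.
- The regular sensings that follow return $1$ until $G_i$ ones have been returned in this run, and then return $0$.
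- An irregular sensing of type $(y,j)$ is answered by an independent coin of bias $p_{j,y}(\theta^n)$.

Let $U$ collect the coins and the randomness of the strategy. Its law does not depend on $h$. The decision to make an $(i+1)$-th long sensing, and everything before it, is a function of $(U,G_1,\dots,G_i)$.

**Lemma 5.** Suppose that, at $\theta_h$, we have $R_n\le\sqrt n$ and $\Delta(0,j)\ge n^{\delta-1/2}$ for all $j<k$, with $\delta\in(0,1/2)$ fixed. Then the total variation distance between the true and simulated histories tends to $0$.

*Proof.* By (2), the expected number of sensings of types $(0,j)$ with $j<k$, or $(1,j)$ with $j\ge2$, is $O(n^{1-\delta})$. Every other irregular sensing immediately follows an irregular sensing that returned $1$. A sensing returns $1$ with conditional probability at most $1-\eta$. Hence the expected number of all irregular sensings is $O(n^{1-\delta})$ on the true channel.

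Compare the conditional probabilities of returning $1$ in the two channels, given the observed past. They all lie in $[c,1-c]$. They coincide at regular sensings that are not long, and differ by $O(z)$ at irregular sensings. At a long sensing they differ by at most $|\rho(\theta_h)^j-\rho(\theta^n)^j|$, which is $o(N^{-1/2})$ uniformly in $j\ge k$.

By the chain rule, the Kullback–Leibler divergence of the true law from the simulated law is at most $N\cdot o(1/N)+O(z^2n^{1-\delta})=o(1)$. Pinsker's inequality concludes. ∎

### C.2 The critical curve

Fix $\delta\in(0,1/4)$ and a finite set $\mathcal H\subset[-H,H]$. Take $\theta^n=\theta_0$ and $k=\lceil(1-4\delta)L_n\rceil$. By Assumption 2, the points $\theta_h$, $h\in\mathcal H$, lie in the ball for large $n$. At these points and for $j<k$,
$$\Delta(0,j)\ge-m_j\ge cn^{2\delta-1/2}-|m|\ge n^{\delta-1/2}.$$
So Lemma 5 applies.

Let $\tau$ be the number of long sensings. By (1) with $\gamma=0$, the expected excess reward is at most $m\,\mathbb E\tau+C$. By (13) and Lemma 1(c), $ng=((1-4\delta)h^++o(1))\sigma_0\sqrt N$. Therefore
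$$R_n(\theta_h)\ge\sigma_0\sqrt N\,\big(h^+-h\,\mathbb E^{\rm sim}_h[\tau/N]-4\delta H-o(1)\big).\tag{14}$$

We now use Skorokhod's embedding [9]. It states that a centred random walk with steps of finite variance can be realized by sampling a Brownian motion at stopping times whose increments are i.i.d., with mean equal to that variance. Under $h=0$, we thus realize
$$B_{\xi_i}=\frac{1-\lambda}{\sigma_0\sqrt N}\sum_{l\le i}(G_l-\mu(\theta_0)).$$
By scaling and the law of large numbers, $\max_{i\le N}|\xi_i-i/N|\to0$ in probability.

In the simulation, $\tau$ is a stopping time for $(U,G_1,\dots,G_i)_i$. Hence $\zeta_n=\xi_\tau\wedge1$ is a randomized stopping time of $B$, and $\zeta_n-\tau/N\to0$ in probability.

The likelihood ratio of $(G_1,\dots,G_N)$ under $h$ against $0$ is $\exp(hB_{\xi_N}-h^2/2+o(1))$. Its difference from $\exp(hB_1-h^2/2)$ tends to $0$ in probability. It also tends to $0$ in $L^1$, since both variables have bounded second moments. Thus
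$$\mathbb E_h^{\rm sim}[\tau/N]-\mathbb E_h\zeta_n\to0 ,$$
and (14) gives
$$\max_{h\in\mathcal H}R_n(\theta_h)\ge\sigma_0\sqrt N\Big(\inf_\zeta\max_{h\in\mathcal H}\mathcal R(\zeta,h)-4\delta H-o(1)\Big).$$

Since $|\mathbb E_h\zeta-\mathbb E_{h'}\zeta|\le|h-h'|$, every $\mathcal R(\zeta,\cdot)$ is $(2+H)$-Lipschitz on $[-H,H]$. Let $\delta\to0$, then let $\mathcal H$ become dense in $[-H,H]$, and then let $H\to\infty$. We obtain the lower bound $(\kappa_1-o(1))\sigma_0\sqrt{n/L_n}$.

### C.3 The outermost frontier

It remains to treat the horizons for which the second term of $\Gamma_n$ is the larger. For these, $K_n=O(\log^{1/3}n)$, so $r_n=n^{-o(1)}$. Take $k=\lceil K_n+\sqrt{K_n}\rceil$.

The pair $(\mu,\rho)$ is a smooth coordinate system, because $\nu/(1-\nu)=\mu(1-\rho)$. At fixed $\rho$, the function $f_k+\lambda$ is linear in $\mu$, with slope $1-\lambda-O(k\rho^k)$. So there is a point $\theta^n$ with
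$$\rho(\theta^n)=\rho_0,\qquad f_k(\theta^n)=0,\qquad|\theta^n-\theta_0|=O(k\rho_0^k)=o(r_n).$$

Fix $h>0$ and let $\theta_\pm=\theta_{\pm h}$. Both points lie in the ball for large $n$. By (13) and $\varepsilon_k\to0$, we have $f_k(\theta_\pm)\sim\pm h\sigma_0/\sqrt N$. This is negligible compared with $b_k=n^{-o(1)}$. Hence $k^*=k$ at $\theta_+$ and $k^*=k+1$ at $\theta_-$.

At both points, $g=n^{-o(1)}$, and $\Delta(0,j)\ge g_k-g_{k-1}=n^{-o(1)}$ for $j<k$. So Lemma 5 applies. Put
$$\omega=\min_\pm|g_k-g_{k+1}|(\theta_\pm),\qquad\text{so that}\qquad n\omega\sim h\sigma_0\sqrt n\,k^{-3/2}.$$

Assign each slot $t\le n$ to the first sensing in $[t,n]$. Call the slot *slow* if there is no such sensing, or if its type is $(0,j)$ with $j>k$. Call it *fast* if the type is $(0,j)$ with $j\le k$.

The remaining slots belong to sensings of types $(1,j)$, and their expected number is $o(n)$. Indeed, by (2), the expected number of sensings of types $(0,j)$ is at most $N+n^{1/2+o(1)}$. Since each sensing returns $1$ with conditional probability at most $1-\eta$, the expected number of all sensings is at most $1/\eta$ times this. Finally, the expected sum of $j-1$ over sensings of types $(1,j)$ is at most $(\sqrt n+C)/g$.

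We have $\Delta(0,j)=d_j(g-g_j)\ge j(g-g_j)$ and $g\ge\omega$. By (2) and unimodality, each slow slot costs at least $\omega$ at $\theta_+$, and each fast slot costs at least $\omega$ at $\theta_-$. With Lemma 5, this gives
$$R_n(\theta_+)+R_n(\theta_-)\ge\omega\sum_{t\le n}\Big(\mathbb P_+^{\rm sim}(t\text{ slow})+\mathbb P_-^{\rm sim}(t\text{ not slow})\Big)-o(n\omega).$$

No information arrives during a wait, and at most $t/k$ long sensings precede slot $t$. Whether $t$ is slow is therefore a function of $(U,G_1,\dots,G_{\lfloor t/k\rfloor})$.

For $t=\lceil sn\rceil$, the log-likelihood ratio of these variables under $+$ against $-$ is asymptotically normal, with mean $\pm2h^2s$ and variance $4h^2s$. By the Neyman–Pearson lemma, the summand is at least $2\Phi(-h\sqrt s)-o(1)$.

Apply Fatou's lemma and choose $h$ attaining $\kappa_2$. The larger of the two regrets is at least $(\kappa_2-o(1))\sigma_0\sqrt n\,K_n^{-3/2}$. ∎

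## D Appendix: Proof of Theorem 3

Let $\epsilon=N_0^{-1/3}$. Take $\theta_\pm$ with $\rho=\rho_0$ and $m=\pm\epsilon$. These points are within $C\epsilon$ of $\theta_0$. Suppose that both regrets are at most $\delta N_0^{2/3}$, for a small constant $\delta$.

Let $T\le n$ be the length of the first phase. In expectation, at least $\eta\,\mathbb ET$ of its sensings have type $(0,1)$, and $\Delta(0,1)\ge-m_1\ge c$. By (2), $\mathbb E_\pm T\le C\delta N_0^{2/3}+C$.

Thus $T\le n/4$ with probability tending to one. Also, the Kullback–Leibler divergence between the two laws of the first phase is at most $C\epsilon^2\mathbb E_+T\le C\delta+o(1)$.

By Lemma 1(c), $g(\theta_+)\ge c_1\epsilon/\log n$ for some $c_1=c_1(\lambda,\eta)>0$. Let $\mathcal A$ be the event that the selected policy is $\pi_k$ with $k\le(2/c_1)\log n$. Condition on a first phase with $T\le n/4$.

- At $\theta_+$ and outside $\mathcal A$, equation (1) with $\gamma=0$ bounds the expected excess reward of the second phase by $c_1\epsilon N_0/2+C$. Its regret is thus at least $c_1\epsilon N_0/4-C$.
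- At $\theta_-$ and on $\mathcal A$, Wald's identity shows that the second phase contains at least $cN_0$ cycles in expectation. Each costs at least $\epsilon$.

The first phase contributes at least $-C$ to the regret. By Pinsker's inequality,
$$2\delta N_0^{2/3}\ge cN_0^{2/3}\big(\mathbb P_+(\mathcal A^c)+\mathbb P_-(\mathcal A)-o(1)\big)\ge cN_0^{2/3}\big(1-C\sqrt\delta-o(1)\big).$$
This is impossible for small $\delta$ and large $n$. ∎

## E Appendix: Estimation from Cycles

We prove Lemma 4. Let
$$M_i=\sum_{l\le i}\big((\mathbb 1\{G_l>0\},\,G_l)-(p_{k_l,0},\,u_{k_l})\big),$$
evaluated at the true parameter. This is a martingale.

**Part (a).** The $G_l$ have uniformly geometric conditional tails. Each coordinate of an increment of $M$ therefore has conditional moment generating function at most $e^{Cs^2}$ for $|s|\le c$. Chernoff's method gives $\mathbb P(|M_i|\ge ix)\le Ce^{-cix^2}$ for $x\le1$. Since $e_i\le1$, it suffices to show that
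$$e_i\le C|M_i|/i.\tag{15}$$

Put $\bar p=i^{-1}\sum_{l\le i}p_{k_l,0}$ and $w=(\bar p,\ \bar p/(1-\beta))$, as functions on $\Theta$. The definition of $\hat\theta_i$ gives $|w(\hat\theta_i)-w(\theta)|\le2|M_i|/i$.

The ratio of the coordinates of $w$ is $1-\beta$, so $|\beta-\beta'|\le C|w(\theta)-w(\theta')|$. Furthermore, uniformly in $k$,
$$\partial_\alpha p_{k,0}=\frac{(1-\beta)(1-\rho^k)}{(1-\rho)^2}+\nu k\rho^{k-1}\ge\eta,\qquad|\partial_\beta p_{k,0}|\le C.$$
If $\beta'\ge\beta$, the point $(\alpha,\beta')$ lies in $\Theta$. Passing through it gives
$$\eta|\alpha-\alpha'|\le|\bar p(\theta)-\bar p(\theta')|+C|\beta-\beta'| .$$
By symmetry, $|\theta-\theta'|\le C|w(\theta)-w(\theta')|$ for all $\theta,\theta'\in\Theta$. This proves (15).

**Part (b).** Fix $0<t_1<t_2$. By (4), part (a) and $m(\theta_n)\to0$, we have $k_l\to\infty$ in probability as $l,n\to\infty$. Hence
$$N^{-1}\sum_{l\le\lceil t_2N\rceil}\mathbb E\,\varepsilon_{k_l}\to0.\tag{16}$$

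The conditional variance of $(1-\lambda)G_l$ is $\sigma^2(\theta_n)+O(\varepsilon_{k_l})$, and its conditional fourth moment is bounded. Let $M'$ be the second coordinate of $M$. The martingale $(1-\lambda)M'_{\lceil tN\rceil}/(\sigma_0\sqrt N)$ thus satisfies Lindeberg's condition, and its predictable variation tends to $t$ in probability. Under these two conditions, the martingale functional central limit theorem [9] gives convergence in law to $B_t$.

By Doob's inequality and (15), both $|M_i|/i$ and $e_i$ are $O_{\mathbb P}(N^{-1/2})$ uniformly over $t_1N\le i\le\lceil t_2N\rceil$. Since $\theta_0$ is interior, with probability tending to one the minimum defining $\hat\theta_i$ is zero for all these $i$. Indeed, the ratio of the two empirical moments determines $\beta$, and the intermediate value theorem with $\partial_\alpha\bar p\ge\eta$ then provides $\alpha$. On this event, by Lemma 1(b),
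$$(1-\lambda)M_i'=\sum_{l\le i}\big(m_{k_l}(\hat\theta_i)-m_{k_l}(\theta_n)\big)=i\big(\hat m_i-m(\theta_n)\big)+O\Big(e_i\sum_{l\le i}\varepsilon_{k_l}\Big).$$
By (16), the remainder is $o_{\mathbb P}(\sqrt N)$ uniformly in $i$. This proves (b). ∎
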